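# Exact minimax rates for wavelet estimation of ill-conditioned time-varying covariance matrices under weak dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate the time-varying covariance matrix (TVCM) of a $d$-variate series of dyadic length $T$, with $d\ge2$ fixed, in integrated squared log-Euclidean distance. The innovations are stationary with unknown law, and their cumulant sums up to order 64 are bounded by a known, sufficiently large constant. The logarithm of the curve has Hölder smoothness $\alpha\ge1$, and the eigenvalues lie in $[K^{-1/2},K^{1/2}]$. We prove that, for large $T$ and uniformly over all $K\ge16$, the minimax risk is within constant factors of

$$T^{-2\alpha/(2\alpha+1)}+\log^2\!\big(1+\rho^{1/(2\alpha+1)}\big),\qquad \rho=\frac{K}{T^{2\alpha}\log^2K}.$$

Thus the classical rate holds exactly when $K=O(T^\alpha\log^2T)$, and uniform consistency is possible exactly when $K=o(T^{2\alpha}\log^2T)$. When $\rho$ is below a small constant, one positive definite wavelet threshold estimator of order $N\ge\alpha$ attains the rate without knowing $\alpha$ or $K$. For $N$ times continuously differentiable curves, this improves the bound $T^{-2N/(3N+1)}$ of Bailly and von Sachs to $T^{-2N/(2N+1)}$ under their assumptions.

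**Keywords:** Nonlinear wavelet thresholding, log-Euclidean metric, condition number, cumulant mixing, minimax adaptation.

## 1 Introduction

Suppose that the covariance matrix of a multivariate time series follows a curve $\Sigma$ of symmetric positive definite (SPD) matrices. The log-Euclidean metric [2] measures errors on the scale of $\log\Sigma$, so small eigenvalues count as much as large ones. We ask how accurately $\Sigma$ can be estimated in this metric when the innovations are only known to be weakly dependent.

Intrinsic wavelet regression for SPD curves was developed in [9, 15], for observations that are themselves noisy SPD matrices. Bailly and von Sachs [3] start from the time series and threshold the wavelet coefficients of log sample covariance matrices, computed on windows of length $L$. Their main result, Theorem 3.5 with Remark 10, bounds the integrated mean-squared error (IMSE) by $O((T/L)^{-2N/(2N+1)})$ for curves with $N$ derivatives. The bias of the logarithm requires $L\gtrsim T^{N/(3N+1)}$, so this bound is at best $T^{-2N/(3N+1)}$. The thresholded scales are chosen using the smoothness.

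For scalar variance functions, minimax and adaptive results are given in [19, 8]. Euclidean smoothing of the products $X_tX_t^\top$ under dependence is treated in [10, 20]. For a fixed condition number, such smoothing followed by eigenvalue clipping already yields the usual nonparametric exponent. The resulting log-Euclidean bound, however, grows polynomially with the condition number. The closest work on the underlying difficulty is that of Reiß and Winkelmann [16]. They test the rank of a spot covariance matrix and quantify the bias that local averaging causes in small eigenvalues.

This paper makes two contributions, both for fixed $d\ge2$ and smoothness $1\le\alpha\le N$.

- We construct a pilot estimator that reduces the time series to a signal-plus-noise model whose noise level is bounded independently of the conditioning. For small $\rho$, thresholding this pilot adapts to unknown smoothness and unknown condition number. It also adapts to additional Besov regularity (Theorem 3.2).
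- We determine the minimax risk for every $K\ge16$, with no logarithmic gap, under the dependence assumption of [3] with a sufficiently large bound on the cumulant sums (Theorem 3.3). The second term of the rate arises because small, fast movements of the eigenvectors cannot be distinguished from weak dependence of the innovations.

The rest of this section fixes notation. Section 2 gives the model and the pilot estimator, Section 3 the threshold rule and the main theorems, and Section 4 the limitations. Appendices A and B contain matrix and moment bounds, and Appendix C proves the main results.

### 1.1 Preliminaries

**Notation.** We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Frobenius or Euclidean norm. For a function $G$ on $[0,1]$, $\|G\|_p$ is the $L^p$ norm of $|G|$. The Fréchet derivative of the matrix logarithm at $A$ in direction $H$ is $\mathbb D_A\log(H)$. The integers $d\ge2$ and $N\ge1$ are fixed, and $T$ is a power of two.

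**Log-Euclidean manifold.** The distance between two SPD matrices is $\delta_{\rm L}(S_1,S_2)=|\log S_1-\log S_2|$. Throughout, $F=\log\Sigma$ and

$$\mathrm{IMSE}(\widehat\Sigma)=\mathbf E\|\log\widehat\Sigma-F\|_2^2 .$$

Since the logarithm is an isometry onto $\mathrm{Sym}(d)$, covariant derivatives of $\Sigma$ correspond to ordinary derivatives of $F$.

### 1.2 Wavelet transform and smoothness classes

We use Alpert's orthonormal multiwavelets [1] in the log domain. Let $V_j$ be the space of functions that are polynomials of degree less than $N$ on each dyadic interval $I_{jk}$ of length $2^{-j}$. The space $V_{j+1}\ominus V_j$ has an orthonormal basis with $N$ functions supported on each $I_{jk}$, all bounded by $C_N2^{j/2}$. The $N$ matrix coefficients belonging to $I_{jk}$ are treated as one vector, called the wavelet coefficient at $(j,k)$.

Let $1\le\alpha\le N$ and $r=\lceil\alpha\rceil-1$. A function $G$ is *$\alpha$-smooth with constant $R$* if, for all $u,v\in[0,1]$,

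$$|G^{(i)}(u)|\le R\quad(1\le i\le r),\qquad |G^{(r)}(u)-G^{(r)}(v)|\le R|u-v|^{\alpha-r}.$$

Such a function is $R$-Lipschitz.

**Definition 1.1 (Classes of curves).** *For $K\ge16$, the class $\mathcal H(\alpha,R,K)$ consists of the curves $\Sigma$ with spectrum in $[K^{-1/2},K^{1/2}]$ for which $F$ is $\alpha$-smooth with constant $R$. The class $\mathcal B(s,p,R)$ consists of the curves such that, for each $j\ge0$, some $P_j$ with entries in $V_j$ satisfies $\|F-P_j\|_p\le R2^{-js}$. We put*

$$\kappa=\log K,\qquad \rho=K\kappa^{-2}T^{-2\alpha}.$$

Taylor's formula gives $\mathcal H(\alpha,R,K)\subset\mathcal B(\alpha,\infty,R)$. For $s<N$, membership of $F$ in a ball of the Besov space $B^s_{p,q}$ implies $\Sigma\in\mathcal B(s,p,R)$ for some $R$.

## 2 The time-varying covariance model and its pilot estimation

We observe

$$X_t=\Sigma_t^{1/2}\varepsilon_t,\qquad \Sigma_t=\Sigma(u_t),\quad u_t=t/T,\quad t=1,\dots,T,$$

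and write $S_t=X_tX_t^\top$.

**Assumption 1.** *The process $(\varepsilon_t)_{t\in\mathbb Z}$ is strictly stationary, with mean zero, variance $I_d$ and moments of all orders. For each $k\ge2$ and all coordinates $a_1,\dots,a_k$, the sum*

$$\sum_{t_1,\dots,t_{k-1}\in\mathbb Z}\big|\mathrm{cum}(\varepsilon_{t_1,a_1},\dots,\varepsilon_{t_{k-1},a_{k-1}},\varepsilon_{0,a_k})\big|\tag{1}$$

*is finite. We write $\varepsilon\in\mathcal E(M)$ if, in addition, these sums are at most $M$ for $2\le k\le64$.*

This is Assumption 1 of [3], and each process satisfying it belongs to some $\mathcal E(M)$. No density is required, so local sample covariance matrices may be singular with positive probability.

*Remark 1 (Effect of the conditioning).* Consider the matrices

$$\Sigma_{[\theta]}=\begin{pmatrix}\Lambda&\Lambda\theta\\ \Lambda\theta&\Lambda\theta^2+\Lambda^{-1}\end{pmatrix}.\tag{2}$$

Each has determinant one, while an average over $\theta$ has determinant $1+\Lambda^2\mathrm{Var}(\theta)$. Fluctuations of size $1/\Lambda$ around $\theta=0$ therefore change the logarithm of the average by a constant. Yet they move $\log\Sigma_{[\theta]}$ by only $O(\Lambda^{-1}\log\Lambda)$. A pilot estimator must follow such movements within each window.

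### 2.1 A corrected local likelihood pilot for the TVCM

Let $\bar L$ and $n_0$ be the largest powers of two not exceeding $T^{1/2}$ and $T^{1/8}$, and put $n=T/\bar L$. We use three nested partitions of $\{1,\dots,T\}$ into consecutive sets of equal size:

- *windows* of $L$ points, where $L$ is a power of two with $L_0\le L\le\bar L$;
- $n$ *bins* of $\bar L$ points;
- $n_0$ *groups*.

A sequence indexed by bins is identified with a step function on $[0,1]$. The constants $L_0$ (a power of two) and $A_1$ below depend only on $(d,N,M)$ and are fixed in Appendix C.1.

**Local fit.** Let $\mathcal P$ be the space of $\mathrm{Sym}(d)$-valued polynomials of degree at most $2N-2$. On a window $I$, let $\widehat\Omega$ minimise the convex criterion

$$\sum_{t\in I}\big\{\mathrm{Tr}(\Omega(u_t)S_t)-\log\det\Omega(u_t)\big\}\tag{3}$$

over those $\Omega\in\mathcal P$ that are positive definite at all $u_t$, $t\in I$. If there is no minimiser, take $\widehat\Omega=I_d$.

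**Correction.** With $A_t=\widehat\Omega(u_t)^{-1}$, put

$$Y_I=\frac1L\sum_{t\in I}\big\{\log A_t+\mathbb D_{A_t}\log(S_t-A_t)\big\}.\tag{4}$$

**Screening.** Call $Y_I$ *central* if at least half of the values $Y_{I'}$ in its group lie within Frobenius distance 3 of it. Replace each non-central value by the first central value of its group, if there is one. Then average within bins, and call the result $Y^{(L)}$.

**Choice of the window.** Let $\widehat L$ be the largest $L$ such that

$$\|Y^{(L)}-Y^{(L')}\|_2\le 2A_1/L'\quad\text{for all powers of two }L'\in[L_0,L].\tag{5}$$

The pilot estimator is $Y=Y^{(\widehat L)}$.

These four steps draw on local likelihood [17], one-step correction [4], the majority rule of [14] and Lepskii's method [13].

### 2.2 Signal-plus-noise representation of the pilot

Put $\xi_t=\mathbb D_{\Sigma_t}\log(S_t-\Sigma_t)$, and let $\bar\xi$ be the step function of its bin averages. The $\xi_t$ are centred. By Lemma A.2, $\|\xi_t\|\le\|\varepsilon_t\varepsilon_t^\top-I_d\|$ for every $\Sigma_t$.

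**Proposition 2.1.** *There are $\rho_0\in(0,1]$, $T_0$ and $C$, depending only on $(d,N,M,R)$, with the following property. Let $T\ge T_0$, $\varepsilon\in\mathcal E(M)$ and $\Sigma\in\mathcal H(\alpha,R,K)$, with $1\le\alpha\le N$ and $\rho\le\rho_0$. Then, with probability at least $1-C/T$,*

$$Y=F+\bar\xi+\beta,\qquad \|\beta\|_2^2\le C\big(T^{-1}+\rho^{2/(2\alpha+1)}\big).$$

The noise $\bar\xi$ does not depend on $L$, so it cancels in (5). This is why the window can be selected with no logarithmic loss.

## 3 Nonlinear wavelet regression and minimax rates

### 3.1 Choice of thresholds

Let $z_j=(z_{jk})_k$ be the $2^j$ wavelet coefficients of $Y$ at scale $j$, where $2^j<n$. Choose an index set $\widehat{\mathcal S}_j$ minimising

$$\sum_{k\notin\mathcal S}|z_{jk}|^2+\mathrm{pen}_j(\mathcal S),\qquad \mathrm{pen}_j(\mathcal S)=A_2T^{-1}\,2^{j/4}(\#\mathcal S)^{3/4}.\tag{6}$$

The constant $A_2$ depends only on $(d,N,M)$ and is fixed in Appendix C.2. The minimiser retains the coefficients of largest norm, so this is a keep-or-kill rule with a data-driven threshold. It is a penalised rule in the style of Birgé and Massart [5]. A power replaces their logarithmic factor because we control only finitely many moments.

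> **Algorithm 1: The threshold estimator**
>
> 1. Compute the pilot $Y$ of Section 2.1.
> 2. Form $\check F$ from the projection of $Y$ on $V_0$ and the coefficients $z_{jk}$ with $k\in\widehat{\mathcal S}_j$ and $2^j<n$.
> 3. Clip the eigenvalues of $\check F(u)$ to $[-(N+1)\log T,(N+1)\log T]$, obtaining $\widehat F(u)$.
> 4. Return $\widehat\Sigma=\exp\widehat F$.

The estimator is SPD at every time point, and its only tuning inputs are $d$, $N$ and $M$.

**Proposition 3.1.** *Let $\varepsilon\in\mathcal E(M)$, let $F$ be $R$-Lipschitz, and let $\Sigma\in\mathcal B(s,p,R)$ with $1\le s\le N$ and $1\le p\le\infty$. There is a random variable $Z\ge0$ with $\mathbf EZ\le CT^{-1}\log T$ such that, for every random function $\beta$, Step 2 applied to $Y=F+\bar\xi+\beta$ gives*

$$\|\check F-F\|_2^2\le C\big(T^{-2s/(2s+1)}+\|\beta\|_2^2+Z\big).$$

*Here $C$ depends only on $(d,N,M,R)$.*

For Gaussian noise and $\beta=0$, such Besov rates are classical [12].

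### 3.2 Adaptive IMSE bound

**Theorem 3.2 (Adaptive rate of the threshold estimator).** *There are $\rho_0\in(0,1]$, $T_0$ and $C$, depending only on $(d,N,M,R)$, with the following property. Let $T\ge T_0$, $1\le\alpha\le s\le N$, $1\le p\le\infty$, $K\ge16$ and $\rho\le\rho_0$. For all $\varepsilon\in\mathcal E(M)$ and $\Sigma\in\mathcal H(\alpha,R,K)\cap\mathcal B(s,p,R)$, Algorithm 1 satisfies*

$$\mathrm{IMSE}(\widehat\Sigma)\le C\big(T^{-2s/(2s+1)}+\rho^{2/(2\alpha+1)}\big).$$

*Remark 2 (Comparison with [3]).* A fixed SPD curve with $N$ continuous derivatives lies in some $\mathcal H(N,R,K)$, and then $\rho=O(T^{-2N})$. Under Assumption 1 its IMSE is therefore $O(T^{-2N/(2N+1)})$. For $N=3$, the exponent improves from $3/5$ to $6/7$.

### 3.3 The minimax risk for every condition number

**Theorem 3.3 (Minimax rate).** *There is an absolute constant $M^*$ with the following property. Let $M\ge M^*$ and $R>0$. For $T\ge T_0(d,N,M,R)$, all $\alpha\in[1,N]$ and all $K\ge16$,*

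$$\inf_{\widetilde\Sigma}\ \sup_{\Sigma\in\mathcal H(\alpha,R,K),\ \varepsilon\in\mathcal E(M)}\mathrm{IMSE}(\widetilde\Sigma)\ \asymp\ T^{-2\alpha/(2\alpha+1)}+\log^2\!\big(1+\rho^{1/(2\alpha+1)}\big).\tag{7}$$

*The infimum is over all estimators. The implied constants depend only on $(d,N,M,R)$.*

For $\rho\le\rho_0$, Algorithm 1 attains (7). For larger $\rho$, we apply it to a rescaling of $S_t+\tau I_d$, where $\tau$ depends on $(\alpha,R,K)$. We do not claim adaptivity in that range, where uniform consistency is impossible.

**Corollary 3.4.** *In the setting of Theorem 3.3, fix $\alpha$ and let $K=K_T\ge16$ depend on $T$.*

1. *The minimax risk is $O(T^{-2\alpha/(2\alpha+1)})$ if and only if $K_T=O(T^\alpha\log^2T)$.*
2. *It tends to zero if and only if $K_T=o(T^{2\alpha}\log^2T)$. In that case Algorithm 1 attains the minimax rate.*
3. *If $K_T\le T^{\alpha-1/2}$, $\alpha\le s\le N$ and $1\le p\le\infty$, the minimax rate over $\mathcal H(\alpha,R,K_T)\cap\mathcal B(s,p,R)$ is $T^{-2s/(2s+1)}$, and Algorithm 1 attains it.*

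*Remark 3.* The lower bound uses a bounded perturbation whose first moments are Gaussian. Wang, Brown, Cai and Levine [19] used this device to confound a rough mean with a variance. Here the perturbation moves the eigenvectors, and it is absorbed into the law of the innovations.

## 4 Conclusion

Under the cumulant bounds of Theorem 3.3, log-Euclidean estimation of a TVCM has three regimes. Up to $K\asymp T^\alpha\log^2T$, the conditioning does not affect the rate. From there to $K\asymp T^{2\alpha}\log^2T$, the risk is of order $\rho^{2/(2\alpha+1)}$. Beyond that it grows like $\log^2\rho$. One threshold estimator is rate optimal whenever the minimax risk tends to zero.

The dimension is fixed, the bound $M$ is known, and the curves are at least Lipschitz, so jumps are not covered. The constants and the order 64 have not been optimised, and we make no claim about finite-sample performance. The least favourable innovations are serially uncorrelated, but dependent and non-Gaussian. The second term of (7) is therefore not claimed to be necessary when the innovations are known to be Gaussian white noise.

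## A Matrix calculus uniform in the condition number

**Lemma A.1.** *Let the symmetric curve $G$ be $\alpha$-smooth with constant $R$, with spectrum in an interval $J$. Let $\chi$ be smooth, with $|\chi^{(i)}|\le C_0$ on $J$ for $1\le i\le N$. Then $\chi(G)$ is $\alpha$-smooth with a constant depending only on $(d,N,R,C_0)$.*

*Proof.* By the Daleckii–Krein formula [11], the $i$-th derivative of the matrix function $\chi$, written in an eigenbasis, has as coefficients the divided differences of $\chi$ of order $i$ at the eigenvalues. Its norm is thus at most $C_{d,i}\sup_J|\chi^{(i)}|$ on the convex set of symmetric matrices with spectrum in $J$. The chain rule gives the claim. □

**Lemma A.2.** *For an SPD matrix $\Sigma$, put $\ell(E)=\log(\Sigma^{1/2}(I_d+E)\Sigma^{1/2})$. Then $\|\ell^{(r)}(0)\|\le r!$ for $r\ge1$. Suppose that*

$$\Sigma^{1/2}A^{-1}\Sigma^{1/2}=I_d+E,\qquad \|E\|\le1/4,\qquad S=\Sigma^{1/2}(I_d+\eta)\Sigma^{1/2}.$$

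*Then, with an absolute implied constant in operator norm,*

$$\log A+\mathbb D_A\log(S-A)=\log\Sigma+\ell'(0)[\eta]-\ell''(0)[E,\eta]+O\big(\|E\|^2(1+\|\eta\|)\big).\tag{8}$$

*Proof.* For an SPD matrix $A$, put $R_w=(A+wI_d)^{-1}$. We have $\log A=\int_0^\infty\{(1+w)^{-1}I_d-R_w\}\,dw$. The $r$-th derivative in directions $H_i=A^{1/2}E_iA^{1/2}$ is therefore, up to sign, the sum over the $r!$ orderings of terms

$$\int_0^\infty R_wA^{1/2}\,\big[E_1(AR_w)E_2\cdots(AR_w)E_r\big]\,A^{1/2}R_w\,dw .$$

Here $\|AR_w\|\le1$ and $\int_0^\infty AR_w^2\,dw=I_d$. Testing against two unit vectors and using Cauchy–Schwarz bounds each term by $\prod_i\|E_i\|$.

Taking $A=\Sigma$ proves the first claim. If $A=\Sigma^{1/2}(I_d+E')\Sigma^{1/2}$ with $\|E'\|\le1/2$, then $\|A^{-1/2}\Sigma^{1/2}\|^2\le2$, so $\|\ell^{(r)}(E')\|\le2^rr!$.

In (8) we have $E'=(I_d+E)^{-1}-I_d=-E+O(\|E\|^2)$ and $\|E'\|\le1/3$. The left side equals $\ell(E')+\ell'(E')[\eta-E']$. Taylor's formula gives

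$$\ell(E')-\ell'(E')[E']=\ell(0)+O(\|E'\|^2),$$

$$\ell'(E')[\eta]=\ell'(0)[\eta]+\ell''(0)[E',\eta]+O(\|E'\|^2\|\eta\|).$$

Adding these proves (8). □

**Lemma A.3.** *Let $\Sigma\in\mathcal H(\alpha,R,K)$. On each subinterval of $[0,1]$ of length $h$, there are matrix polynomials $B_+$ and $B_-$ of degree less than $N$ such that*

$$\|B_\pm(u)\Sigma(u)^{\mp1/2}-I_d\|\le C_R\,h^\alpha\sqrt K/\kappa ,$$

*where $C_R\ge1$ depends only on $(d,N,R)$.*

*Proof.* The class is invariant under inversion, so it suffices to construct $B_-$. Put $G=F+(\kappa/2+1)I_d$, whose spectrum lies in $[1,\kappa+1]$. Fix $u_0$ in the subinterval.

By Lemma A.1, the bounded curves $e^{-G/2}$ and $e^{-G/2}G$ are $\alpha$-smooth, with constants independent of $K$. Since $|G-G(u_0)|\le R$, the same is true of

$$e^{-G/2}G(u_0)=e^{-G/2}G-e^{-G/2}\{G-G(u_0)\}.$$

Let $P$ be the Taylor polynomial of $e^{-G/2}$ at $u_0$, of degree $\lceil\alpha\rceil-1$, and put $\mathcal R=e^{-G/2}-P$. Then $\mathcal RG(u_0)$ is the Taylor remainder of the displayed curve. Both $\mathcal R(u)$ and $\mathcal R(u)G(u_0)$ are thus $O(h^\alpha)$, and hence so is $\mathcal R(u)G(u)$. It follows that

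$$\|Pe^{G/2}-I_d\|\le\|\mathcal RG\|\,\|G^{-1}e^{G/2}\|\le Ch^\alpha\max_{1\le x\le\kappa+1}\frac{e^{x/2}}x\le 2Ch^\alpha\frac{\sqrt K}\kappa .$$

Take $B_-=e^{\kappa/4+1/2}P$. □

## B Moments of block sums

**Lemma B.1.** *Let $\varepsilon\in\mathcal E(M)$. Let $Z_t$ be centred random vectors whose entries are polynomials of degree at most two in $\varepsilon_t$, with deterministic coefficients bounded by $C_0$. For disjoint sets $I_1,\dots,I_\nu$ of $m$ integers each, put $U_l=m^{-1/2}\sum_{t\in I_l}Z_t$. For $q\in\{4,8\}$, the average $Q=\nu^{-1}\sum_l|U_l|^q$ satisfies*

$$\mathbf EQ\le C,\qquad \mathbf E|Q-\mathbf EQ|^{32/q}\le C\nu^{-16/q}.$$

*The constant depends only on $d$, $M$, $C_0$ and the dimension of $Z_t$.*

*Proof.* Call an array $(W_t)$ *$k$-regular* if

$$\sup_{t_1}\sum_{t_2,\dots,t_r}|\mathrm{cum}(W_{t_1,a_1},\dots,W_{t_r,a_r})|\le C\qquad(1\le r\le k)$$

for all coordinates. Such an array has bounded moments up to order $k$. We use two closure properties.

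*(i) Polynomials of degree at most $q$ with bounded coefficients, applied at each index, turn a $qk$-regular array into a $k$-regular one.* The Leonov–Shiryaev formula [7, Theorem 2.3.2] expresses a cumulant of monomials as a finite sum of products of cumulants, indexed by the partitions of the factors that connect all the monomials. Order the blocks of such a partition so that the first meets the monomial at $t_1$, and each later block meets a monomial already met. Then sum over the new time indices of each block, in reverse order. Every block contributes a bounded factor.

*(ii) Normalised sums of a centred $k$-regular array over disjoint sets of size $m$ form a $k$-regular array.* The means vanish, and for $r\ge2$ the sum to be bounded is at most $Cm^{1-r/2}\le C$.

Now $(\varepsilon_t)$ is 64-regular. Hence $(Z_t)$ and $(U_l)$ are 32-regular, and $(|U_l|^q)$ is $(32/q)$-regular. Centre this last array and apply (ii) to the single set $\{1,\dots,\nu\}$. This shows that $\nu^{1/2}(Q-\mathbf EQ)$ has a bounded moment of the even order $32/q$. □

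## C Proofs of main results

In C.1–C.3 we allow the slightly more general input

$$S_t=\Sigma_t^{1/2}(I_d+\eta_t)\Sigma_t^{1/2},\qquad \eta_t=D_t(\varepsilon_t\varepsilon_t^\top-I_d)D_t^\top,\tag{9}$$

with deterministic matrices satisfying $\|D_t\|\le1$. The model of Section 2 has $D_t=I_d$, and the general case is needed in C.4. We write $\ell_t$ for the map of Lemma A.2 at $\Sigma_t$, so that $\xi_t=\ell_t'(0)[\eta_t]$.

### C.1 Proof of Proposition 2.1

Call $L$ *admissible* if $C_R^2\rho L^{2\alpha+1}\le1$. The error in Lemma A.3 is then at most $L^{-1/2}$ on every window. Steps 1–3 concern one window $I$ of admissible length $L\ge L_0$, with $L_0$ large. Their constants depend only on $(d,N)$.

**Step 1: a bounded basis.** For $P\in\mathcal P$, put $\widetilde P_t=\Sigma_t^{1/2}P(u_t)\Sigma_t^{1/2}$. By Lemma A.3, $|\widetilde P_t|^2$ is within absolute constant factors of the value at $u_t$ of $|B_+PB_+^\top|^2$. The latter is a nonnegative polynomial of degree at most $8N$. By Markov's inequality for derivatives, it exceeds half its maximum on a subinterval occupying a fixed proportion of the window. Hence

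$$\max_{t\in I}|\widetilde P_t|^2\le CL^{-1}\sum_{t\in I}|\widetilde P_t|^2 .$$

Choose a basis $(P^i)$ of $\mathcal P$ that is orthonormal for the inner product $L^{-1}\sum_{t\in I}\mathrm{Tr}(\widetilde P_t\widetilde P'_t)$. Then $|\widetilde P_t^i|\le C$.

Put $\Omega^*=B_-^\top B_-\in\mathcal P$ and $E_t^*=\Sigma_t^{1/2}\Omega^*(u_t)\Sigma_t^{1/2}-I_d$, so that $\|E_t^*\|\le3L^{-1/2}$. Let $Z_t$ collect the quantities

$$\mathrm{Tr}(\widetilde P_t^i\eta_t),\quad \xi_t,\quad \ell_t''(0)[\sqrt L\,E_t^*,\eta_t],\quad \ell_t''(0)[\widetilde P_t^i,\eta_t],\quad |\varepsilon_t|^2-d,$$

for all $i$, and set $U_I=L^{-1/2}\sum_{t\in I}Z_t$. By Lemma A.2, the $Z_t$ satisfy the hypothesis of Lemma B.1.

**Step 2: the local fit.** Write $\Omega=\Omega^*+\sum_iv_iP^i$ and $E_t(v)=E_t^*+\sum_iv_i\widetilde P_t^i$. Up to an additive constant, the criterion (3) divided by $L$ is

$$g(v)=L^{-1}\sum_{t\in I}\big\{\mathrm{Tr}[E_t(v)(I_d+\eta_t)]-\log\det(I_d+E_t(v))\big\}.$$

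This function is strictly convex. Its partial derivatives at zero are

$$L^{-1}\sum_{t\in I}\mathrm{Tr}\big[\widetilde P_t^i\{\eta_t+I_d-(I_d+E_t^*)^{-1}\}\big],$$

so $|\nabla g(0)|\le CL^{-1/2}(1+|U_I|)$.

There is $c_1>0$ such that $\max_t\|E_t(v)\|\le1/4$ whenever $|v|\le c_1$. On this ball the Hessian of $g$ is at least $(4/5)^2$ times the identity. Therefore

$$g(v)-g(0)\ge-|\nabla g(0)|\,|v|+|v|^2/4 .$$

Call $I$ *good* if $|U_I|\le c_2\sqrt L$. For $c_2$ small and $L_0$ large, a good window has $4|\nabla g(0)|<c_1$. Then $g>g(0)$ on the boundary of the ball. By convexity the global minimiser $\widehat v$ exists and lies inside the ball, and $|\widehat v|\le4|\nabla g(0)|$. Thus

$$|\widehat v|+\max_t\|E_t(\widehat v)\|\le CL^{-1/2}(1+|U_I|).\tag{10}$$

**Step 3: the correction.** Let $\bar F_I$ and $\bar\xi_I$ be the window averages of $F(u_t)$ and $\xi_t$. On a good window, insert (8) into (4). By the definition of $U_I$, the average of the terms $\ell_t''(0)[E_t(\widehat v),\eta_t]$ has norm at most

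$$L^{-1}|U_I|+L^{-1/2}|\widehat v|\,|U_I|.$$

Moreover, $L^{-1}\sum_t\|\eta_t\|\le d+1+L^{-1/2}|U_I|\le C$. Together with (10), this gives

$$|Y_I-\bar F_I-\bar\xi_I|\le C(1+|U_I|^2)/L.\tag{11}$$

We also have $|\bar\xi_I|\le L^{-1/2}|U_I|$. Decreasing $c_2$ and increasing $L_0$, we may therefore assume that $|Y_I-\bar F_I|\le1$ on good windows.

**Step 4: screening.** Each group contains at least $T^{3/8}$ windows. Lemma B.1 with $q=4$ provides $C_1=C_1(d,N,M)$ such that the average of $|U_I|^4$ over a given group exceeds $C_1$ with probability at most $CT^{-3/2}$. Take a union bound over the groups and the admissible lengths. With probability at least $1-C/T$, all these averages are at most $C_1$. We work on this event.

Choose $L_0$ so that also $C_1/(c_2^4L_0^2)<1/2$. Then more than half of the windows in each group are good. For $T\ge T_0$, the oscillation of $F$ on a group is at most $R/n_0\le1$.

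Any two good values in a group are thus within distance 3. So all good values are central and are left unchanged. Conversely, each central value is within distance 3 of a good one. After screening, every window therefore satisfies $|Y_I-\bar F_I|\le5$.

If $I$ is not good, then

$$|Y_I-\bar F_I-\bar\xi_I|\le5+L^{-1/2}|U_I|\le C|U_I|^2/L .$$

Hence (11) holds for all windows after screening. Let $Y^\circ$ be the step function of the bin averages of $F(u_t)+\xi_t$. Squaring (11), averaging and using Jensen's inequality gives

$$\|Y^{(L)}-Y^\circ\|_2\le A_1/L\quad\text{for all admissible }L\in[L_0,\bar L].\tag{12}$$

This defines $A_1=A_1(d,N,M)$.

**Step 5: the window length.** Put $\rho_0=C_R^{-2}L_0^{-(2N+1)}$ and take $T_0\ge L_0^2$. Then $L_0$ is admissible and $L_0\le\bar L$. Let $L^*$ be the largest admissible power of two not exceeding $\bar L$. Either $L^*=\bar L$ or $2L^*$ is not admissible, so

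$$(L^*)^{-2}\le C\big(T^{-1}+\rho^{2/(2\alpha+1)}\big).$$

By (12), $L^*$ satisfies (5), and hence $\widehat L\ge L^*$. Applying (5) to $\widehat L$ with $L'=L^*$ gives $\|Y-Y^\circ\|_2\le3A_1/L^*$. Finally,

$$\|Y^\circ-F-\bar\xi\|_2\le R/n\le RT^{-1/2}.\qquad\square$$

### C.2 Proof of Proposition 3.1

Write $z_j=f_j+\beta_j+e_j$ for the coefficients of $F$, $\beta$ and $\bar\xi$ at scale $j$. A subscript $\mathcal S$ denotes restriction to that index set.

**The noise.** For a wavelet $\psi$ supported on $I_{jk}$, we have

$$\int\bar\xi\psi=T^{-1}\sum_t\bar\psi_t\xi_t,$$

where $\bar\psi_t$ is the average of $\psi$ over the bin of $t$. These weights are at most $C2^{j/2}$ in absolute value, and they vanish outside the $T2^{-j}$ indices belonging to $I_{jk}$.

Lemma B.1 with $q=8$ therefore applies to $Q_j=2^{-j}\sum_k|\sqrt Te_{jk}|^8$. It gives $\mathbf EQ_j\le C_2$ and $\mathrm{Var}\,Q_j\le C2^{-j}$. Put $\bar Q=2C_2+1$ and $A_2=4\bar Q^{1/4}$. By Hölder's inequality, for every $\mathcal S$,

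$$|e_{j,\mathcal S}|^2\le T^{-1}2^{j/4}(\#\mathcal S)^{3/4}Q_j^{1/4}.\tag{13}$$

**An oracle inequality.** Drop the index $j$, put $f'=f+\beta$, and let $\widehat f$ be the thresholded vector. Suppose first that $Q_j\le\bar Q$. By (13), $|e_{\mathcal S}|^2\le\mathrm{pen}(\mathcal S)/4$ for every $\mathcal S$. Minimality in (6) gives

$$|z_{\mathcal S\setminus\widehat{\mathcal S}}|^2+\mathrm{pen}(\widehat{\mathcal S})\le|z_{\widehat{\mathcal S}\setminus\mathcal S}|^2+\mathrm{pen}(\mathcal S)\le2|f'_{\mathcal S^c}|^2+\tfrac12\mathrm{pen}(\widehat{\mathcal S})+\mathrm{pen}(\mathcal S).$$

Consequently,

$$|\widehat f-f'|^2\le|e_{\widehat{\mathcal S}}|^2+|f'_{\mathcal S^c}|^2+2|z_{\mathcal S\setminus\widehat{\mathcal S}}|^2+2|e_{\mathcal S}|^2\le5|f'_{\mathcal S^c}|^2+3\,\mathrm{pen}(\mathcal S).$$

Suppose next that $Q_j>\bar Q$. Comparison with the full index set gives $|\widehat f-z|^2\le A_22^j/T$. By (13), $|\widehat f-f'|^2\le C2^jQ_j/T$. In both cases,

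$$|\widehat f_j-f_j|^2\le C\Big(\min_{\mathcal S}\{|f_{j,\mathcal S^c}|^2+\mathrm{pen}_j(\mathcal S)\}+|\beta_j|^2+\frac{2^j}TQ_j\mathbb 1\{Q_j>\bar Q\}\Big).\tag{14}$$

On $\{Q_j>\bar Q\}$ we have $Q_j\le4(Q_j-\mathbf EQ_j)^2$, so the last term has expectation $O(1/T)$. Let $Z$ be the sum of these terms over $j$, plus the squared norm of the projection of $\bar\xi$ on $V_0$. That squared norm also has expectation $O(1/T)$, by Lemma B.1. Hence $\mathbf EZ\le CT^{-1}\log T$.

**Summation over scales.** We may assume $p\le2$. Wavelets at scale $j$ are orthogonal to $V_j$, so Definition 1.1 and Hölder's inequality give

$$\Big(\sum_k|f_{jk}|^p\Big)^{1/p}\le C2^{-j(s+1/2-1/p)} .$$

Choose $j_*$ with $2^{j_*}\asymp T^{1/(2s+1)}$. For $j\le j_*$, take the full index set in (14). The total cost is $O(2^{j_*}/T)$.

For $j=j_*+i$ with $i\ge1$, let $\mathcal S$ index the $\lfloor2^{j_*-i/2}\rfloor$ largest coefficients of $F$. Then $\mathrm{pen}_j(\mathcal S)\le A_2T^{-1}2^{j_*-i/8}$, and

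$$|f_{j,\mathcal S^c}|^2\le(\#\mathcal S+1)^{1-2/p}\Big(\sum_k|f_{jk}|^p\Big)^{2/p}\le C2^{-2sj_*}2^{-i(2s+3/2-3/p)} .$$

Since $2s+3/2-3/p\ge1/2$, both bounds sum over $i$ to $O(T^{-2s/(2s+1)})$.

The omitted scales $2^j\ge n$ contribute at most $R^2/n^2\le R^2/T$, because $F$ is Lipschitz. By Bessel's inequality, the coefficients of $\beta$, including those in $V_0$, contribute at most $C\|\beta\|_2^2$. □

### C.3 Proof of Theorem 3.2

For large $T$, the condition $\rho\le1$ implies $K\le T^{2N+2}$. Eigenvalue clipping is then the Frobenius projection onto a convex set containing $F(u)$. It does not increase the error, and it bounds the loss by $C\log^2T$.

On the event of Proposition 2.1, apply Proposition 3.1. The complementary event and the variable $Z$ together contribute $O(T^{-1}\log^2T)$ to the risk. This is $O(T^{-2N/(2N+1)})$, and hence $O(T^{-2s/(2s+1)})$. □

### C.4 Proof of Theorem 3.3: upper bound

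For each $i\ge1$, the $i$-th derivative of $x\mapsto\log(e^x+\tau)$ is bounded uniformly in $\tau>0$. By Lemma A.1, $\log(\Sigma+\tau I_d)$ is $\alpha$-smooth with a constant $R'\ge R$ depending only on $(d,N,R)$. Let $\rho_1$ be the constant $\rho_0$ of Theorem 3.2 for the radius $R'$. If $\rho\le\rho_1$, that theorem with $s=\alpha$ and $p=\infty$ gives the upper bound.

Let $\rho>\rho_1$. For large $T$ there is $K'\in[e^4,K]$ with $K'/\log^2K'=\rho_1T^{2\alpha}$. Put

$$\tau=K^{1/2}/(K'-1),\qquad \sigma=\tau\sqrt{K'}.$$

The curve $(\Sigma+\tau I_d)/\sigma$ belongs to $\mathcal H(\alpha,R',K')$. The data $(S_t+\tau I_d)/\sigma$ have the form (9) for this curve, with $D_t=(\Sigma_t+\tau I_d)^{-1/2}\Sigma_t^{1/2}$. Theorem 3.2 thus provides an estimator of $\log(\Sigma+\tau I_d)$ with bounded risk.

The function $\sqrt x/\log^2x$ increases on $[e^4,\infty)$, which gives $K/K'\le(\rho/\rho_1)^2$. Therefore

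$$\|\log(\Sigma+\tau I_d)-F\|\le\log(1+\tau K^{1/2})\le\log\{1+2(\rho/\rho_1)^2\}.$$

The risk for $F$ is at most $C\log^2(2+\rho)$. For $\rho>\rho_1$, this has the order of the right side of (7). □

### C.5 Proof of Theorem 3.3: lower bound

**Step 1: the first term.** Let $s\in[\alpha,N]$ and $2^j\asymp T^{1/(2s+1)}$. Take Gaussian white noise and $F=\mathrm{diag}(f,0,\dots,0)$, where

$$f(u)=c\,2^{-js}\sum_{k=0}^{2^j-1}\iota_k\,\varphi(2^ju-k),\qquad\iota_k\in\{0,1\},$$

and $\varphi\neq0$ is smooth with support in $(0,1)$. For small $c$, these curves belong to $\mathcal H(\alpha,R,16)\cap\mathcal B(s,\infty,R)$. Changing one $\iota_k$ gives a Kullback–Leibler divergence of at most $Cc^2T2^{-j(2s+1)}\le1$. Assouad's lemma [18, Theorem 2.12] then bounds the minimax risk below by a multiple of $T^{-2s/(2s+1)}$. For (7), take $s=\alpha$.

For the second term, we construct a random curve with Gaussian innovations and a constant curve with dependent innovations that generate the same observations.

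**Step 2: a bounded stationary process with Gaussian moments.** Fix a real Schwartz function $\psi$ with $\int\psi^2=1$ and Fourier transform supported in $(-\pi,\pi)$. Poisson summation gives

$$\sum_{j\in\mathbb Z}\psi(x-j)\psi(x'-j)=\int\psi(x-y)\psi(x'-y)\,dy=:r(x-x').$$

The function $r$ is Schwartz, and $|r|\le r(0)=1$.

Let $(\gamma_j)$ be i.i.d. with finite support and with the first 64 moments of $N(0,1)$. Gauss–Hermite quadrature provides such a law. Let $V$ be an independent uniform variable on $[0,1]$, and put

$$\vartheta(x)=\sum_{j\in\mathbb Z}\gamma_j\,\psi(x+V-j).$$

This process is strictly stationary. It and each of its derivatives are bounded by deterministic constants. Given $V$, its joint moments up to order 64 are those of the centred Gaussian process with covariance $r$. They do not depend on $V$, so the same holds unconditionally.

**Step 3: the random curve.** For a small constant $c_0\le1/2$, put

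$$\Lambda=\tfrac12K^{1/2},\qquad m=\max\{1,\rho^{-1/(2\alpha+1)}\},\qquad b=c_0\kappa^{-1}(m/T)^\alpha,\qquad a=\Lambda b .$$

Then $m\le T$ and $a^2=c_0^2\rho m^{2\alpha}/4$. Treating $\rho\le1$ and $\rho>1$ separately, we find

$$\frac{ma^2}{1+a^2}\le1,\qquad a^2\ge\tfrac14c_0^2\rho^{1/(2\alpha+1)}.\tag{15}$$

Let $\theta(u)=b\,\vartheta(Tu/m)$ and $\Sigma^0(u)=\Sigma_{[\theta(u)]}\oplus I_{d-2}$, with $\Sigma_{[\theta]}$ as in (2). The function $\theta$ is bounded by $Cc_0/\kappa$ and is $\alpha$-smooth with constant $Cc_0/\kappa$.

For $|\theta|\le1/2$, the matrix $\Sigma_{[\theta]}$ has determinant one and trace at most $2\Lambda$. Its spectrum therefore lies in $[K^{-1/2},K^{1/2}]$. Put $y=\Lambda^{-2}\le1/4$, $q=(1+\theta^2+y)/2$ and $w=(q^2-y)^{1/2}\ge3/8$. The eigenvalues are $\Lambda(q\pm w)$, so

$$\log\Sigma_{[\theta]}=\frac{\log\Lambda+\log(q+w)}{w}\begin{pmatrix}1-q&\theta\\ \theta&q-1\end{pmatrix}.$$

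Every derivative of this matrix in $\theta$ is $O(\kappa)$, uniformly in $K$. By the chain rule, $\log\Sigma^0$ is $\alpha$-smooth with constant $Cc_0$. For small $c_0$, every realisation of $\Sigma^0$ thus belongs to $\mathcal H(\alpha,R,K)$. Moreover, $\mathrm{Tr}\log\Sigma^0\equiv0$.

Let $\mathbb P_0$ be the law of the data with curve $\Sigma^0$ and Gaussian white noise, averaged over $\vartheta$. Let $g_t$ be i.i.d. $N(0,I_d)$, independent of $\vartheta$. Then $\mathbb P_0$ is the law of $((\Sigma^1)^{1/2}\varepsilon_t^*)_{1\le t\le T}$, where

$$\Sigma^1=\mathrm{diag}\Big(\Lambda,\frac{1+a^2}\Lambda,1,\dots,1\Big),$$

$$\varepsilon_t^*=\Big(g_{t,1},\ \frac{g_{t,2}+a\,\vartheta(t/m)\,g_{t,1}}{\sqrt{1+a^2}},\ g_{t,3},\dots,g_{t,d}\Big)^\top .$$

Indeed, given $\vartheta$, both constructions produce independent centred Gaussian vectors with covariances $\Sigma^0(u_t)$. The constant curve $\Sigma^1$ belongs to $\mathcal H(\alpha,R,K)$, because $(1+a^2)/\Lambda=\Lambda^{-1}+\Lambda b^2\le2\Lambda$. It satisfies

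$$\mathrm{Tr}\log\Sigma^1=\Delta:=\log(1+a^2).$$

**Step 4: cumulants up to order 64.** The process $\varepsilon^*$ is strictly stationary and centred, with variance $I_d$. Its cumulants up to order 64 involve only moments of $\vartheta$ up to that order. We may therefore compute them as if $\vartheta$ were Gaussian.

By the Leonov–Shiryaev formula, each such cumulant is a sum of boundedly many products of covariances, indexed by connected pairings. An edge joining times $t$ and $t'$ has absolute weight at most

$$\mathbb 1\{t=t'\}\qquad\text{or}\qquad\frac{a^2}{1+a^2}\,\big|r((t-t')/m)\big| .$$

These weights are at most one. By (15), their sums over $t'$ are bounded by an absolute constant. Summing along a spanning tree bounds (1), for $k\le64$, by an absolute constant $M_1$.

Each connected pairing also has an edge whose length is at least $1/63$ of the diameter of the set of times. For fixed $m$, these cumulants thus decay faster than any power of that diameter.

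**Step 5: summability at all orders.** Assumption 1 also requires finite sums beyond order 64. We obtain them by restarting $\varepsilon^*$ at rare random times. Declare each integer a *cut*, independently, with probability $\omega>0$. From each cut until just before the next, use a new independent copy of $\varepsilon^*$. The resulting process $\varepsilon^\omega$ is strictly stationary and has the same one-dimensional marginal as $\varepsilon^*$.

A gap of length $h$ contains a cut with probability $1-(1-\omega)^h$. The joint law of the variables on its two sides is therefore within $2(1-\omega)^h$, in total variation, of the product law. Since all moments are finite, each cumulant decays geometrically in the largest gap between its times. So (1) is finite for every $k$.

Now let $k\le64$. For $B\subset\{1,\dots,k\}$, let $c_B$ be the cumulant of the corresponding entries of $\varepsilon^*$. Let $J_B$ indicate that there is no cut in $(\min_{i\in B}t_i,\max_{i\in B}t_i]$. Given the cuts, the corresponding cumulant of $\varepsilon^\omega$ equals $c_BJ_B$. By the law of total cumulance [6], the unconditional cumulant is

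$$\sum_{\{B_1,\dots,B_l\}}\mathrm{cum}(J_{B_1},\dots,J_{B_l})\prod_{i=1}^lc_{B_i},$$

where the sum runs over the partitions of $\{1,\dots,k\}$.

The term with $l=1$ contributes at most $M_1$ to (1). For $l\ge2$, the cumulant of the indicators is bounded and tends to zero as $\omega\to0$. By independence, it vanishes unless the intervals spanned by the blocks have a connected union. In that case the total diameter is at most the sum of the block diameters, so the decay in Step 4 gives a summable majorant.

By dominated convergence, $\varepsilon^\omega\in\mathcal E(M^*)$ for all small $\omega$, where $M^*=M_1+1$. Choose such an $\omega$ with $\omega\le1/(2T)$.

**Step 6: the risk.** Let $\mathbb P_1$ be the law of the data with curve $\Sigma^1$ and innovations $\varepsilon^\omega$. With probability at least $1/2$ there is no cut in $\{2,\dots,T\}$, and conditionally on this event the data have law $\mathbb P_0$. Thus $\mathbb P_1\ge\frac12\mathbb P_0$.

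For any estimator $\widetilde\Sigma$, put $\zeta=\int_0^1\mathrm{Tr}\log\widetilde\Sigma(u)\,du$. By Cauchy–Schwarz, its loss at $\Sigma$ is at least $d^{-1}(\zeta-\int\mathrm{Tr}F)^2$. Its maximal risk is therefore at least

$$\frac1{2d}\big\{\mathbf E_0\zeta^2+\mathbf E_1(\zeta-\Delta)^2\big\}\ge\frac1{4d}\,\mathbf E_0\big\{\zeta^2+(\zeta-\Delta)^2\big\}\ge\frac{\Delta^2}{8d}.$$

By (15) and concavity, $\Delta\ge\frac14c_0^2\log(1+\rho^{1/(2\alpha+1)})$. Together with Step 1, this proves the lower bound in (7). □

### C.6 Proof of Corollary 3.4

The second term of (7) is $O(T^{-2\alpha/(2\alpha+1)})$ exactly when $\rho=O(T^{-\alpha})$, that is, when $K_T/\log^2K_T=O(T^\alpha)$. It tends to zero exactly when $K_T/\log^2K_T=o(T^{2\alpha})$. Inverting $x\mapsto x/\log^2x$ gives the conditions in the first two claims. When $\rho\to0$, Theorem 3.2 applies for large $T$ and shows that Algorithm 1 attains the rate.

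If $K_T\le T^{\alpha-1/2}$, then $\rho^{2/(2\alpha+1)}\le T^{-1}$. The third claim follows from Theorem 3.2 and Step 1 of C.5. □
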